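# A short penalty proof of a corrected necessary condition for robust weak sharp efficient solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Kerdkaew, Wangkeeree and Wangkeeree stated a necessary condition, in terms of limiting subdifferentials, for local robust weak sharp efficient solutions of nonsmooth uncertain multiobjective problems. As printed, their theorem is false. We prove it with three amendments: the constraint qualification includes the normal cone of the geometric constraint, the uncertain constraints are as regular as the objectives, and subgradients from the worst-case scenarios of a constraint may be averaged. Examples show that no amendment can be omitted. The proof uses no subdifferential calculus. It minimizes one penalty function and then applies Carathéodory's theorem.

**Mathematics Subject Classification** 90C29 · 90C46 · 90C30 · 49J52

## 1 Introduction

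The data of an optimization model are often known only to lie in given sets. Robust optimization [1] handles this by judging each decision in its worst scenario.

For multiobjective problems, Kuroiwa and Lee [2] developed this approach under convexity. Lee and Son [3] proved a multiplier rule for nonsmooth scalar problems, and Chuong [4] treated nonconvex multiobjective problems with limiting subdifferentials. Later work includes [5, 6].

A separate line of research concerns weak sharp minima, introduced by Ferris [7] (see also [8]), where the objective grows at least linearly with the distance to the solution set. Zhu [9] studied the multiobjective version, and Kerdkaew, Wangkeeree and Lee [10] the robust scalar version.

Kerdkaew, Wangkeeree and Wangkeeree [11] combined the two settings. Their main result, [11, Theorem 3.4], represents every short Fréchet normal to the solution set by subgradients of the data. Its proof calls on the fuzzy and limiting sum rules, the maximum rule and two normal cone formulas from [12]. It also needs Chuong's estimate for the subdifferential of a supremum. Estimates of that kind are substantial results themselves; see [13, Theorem 2.8.2] and [14, 15].

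Our aim is a proof that needs only the definitions, compactness and Carathéodory's theorem. The statement must first be corrected, because **it is false as printed**. We make three amendments.

1. The constraint qualification includes the normal cone of the geometric constraint set. The proof in [11] already uses a condition of this form.
2. The uniform Lipschitz, semicontinuity and closedness assumptions on the objectives are also imposed on the constraints. For finite uncertainty sets this adds nothing.
3. The worst-case subgradients of a constraint are convexified, unless its worst-case scenario is unique and isolated.

The theorem fails if any one amendment is dropped. No convexity or smoothness is assumed in it. We also keep the sharpness constant and radius, require the qualification only at the point considered, and use at most $n+1$ subgradients in $\mathbb R^n$.

The ingredients have known sources. Merging objectives and constraints into one maximum is a standard device [13, Sect. 6.1]. Quadratic penalty proofs of multiplier rules go back to McShane [16]; see [17] for smooth problems with a set constraint. Giving each nonsmooth function its own copy of the variable is the decoupling technique behind the extremal principle and the fuzzy sum rule [12, 18]. Pérez-Aros [15] treats suprema through finite subfamilies and a Carathéodory reduction, together with Ekeland's principle and fuzzy calculus. Our Lemma 2.2 is a nonsmooth form of John's theorem [19], and we do not claim that multiplier rules of this type are new. Our contribution is to combine these devices in one minimization that replaces all the calculus rules above.

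Section 2 fixes notation, proves the multiplier lemma and states the problem. Section 3 contains the necessary condition and the counterexamples. Section 4 records the converse for convex data, and Sect. 5 concludes.

## 2 Preliminary

We write $\mathbf B$ for the closed Euclidean unit ball of $\mathbb R^n$, $B(x,r)$ for an open ball, $d(\cdot,A)$ for the distance to a set $A$, and $\operatorname{co}A$ for its convex hull. We put $[a]_+:=\max\{a,0\}$. The function $a\mapsto[a]_+^2$ is differentiable, with derivative $2[a]_+$. A set $A$ is *locally closed* if, for each $x\in A$, the set $A\cap(x+\rho\mathbf B)$ is closed for all small $\rho>0$.

For $x\in A$, and for a function $h$ continuous near $x$, the *Fréchet normal cone* and *Fréchet subdifferential* are
$$
\begin{aligned}
\widehat N(A,x)&:=\{\xi:\ \langle\xi,y-x\rangle\le o(\|y-x\|)\text{ as }y\to x,\ y\in A\},\\
\widehat\partial h(x)&:=\{\xi:\ h(y)-h(x)\ge\langle\xi,y-x\rangle-o(\|y-x\|)\text{ as }y\to x\}.
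\end{aligned}
$$
The *limiting normal cone* $N(A,x)$ consists of the limits of vectors $\xi_k\in\widehat N(A,y_k)$ with $y_k\to x$ in $A$. The *limiting subdifferential* $\partial h(x)$ consists of the limits of vectors $\xi_k\in\widehat\partial h(y_k)$ with $y_k\to x$. Adding an affine function to $h$ translates both subdifferentials by its gradient.

**Lemma 2.1** *Let $\psi:\mathbb R^n\to\mathbb R$ be differentiable.*

(i) *If $y$ is a local minimizer of $\psi$ on $A$, then $-\nabla\psi(y)\in\widehat N(A,y)$.*

(ii) *If $z$ is a local minimizer of $h+\psi$, then $-\nabla\psi(z)\in\widehat\partial h(z)$.*

*Proof* Insert the first-order expansion of $\psi$ into the inequality expressing minimality. □

The next lemma carries the whole argument. We use Carathéodory's theorem in its usual form: a convex combination of vectors in $\mathbb R^n$ is a convex combination of at most $n+1$ of them.

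**Lemma 2.2** *Let $\Omega\subseteq\mathbb R^n$ be locally closed, let $x\in\Omega$, and let $T$ be a nonempty sequentially compact space. Let $h_t:\mathbb R^n\to\mathbb R$, $t\in T$, be $L$-Lipschitz on a common neighborhood of $x$. Assume that:*

(a) *$t\mapsto h_t(x)$ is upper semicontinuous and nonpositive;*

(b) *if $\xi_k\in\widehat\partial h_{t_k}(z_k)$ and $(z_k,t_k,\xi_k)\to(x,t,\xi)$ with $h_t(x)=0$, then $\xi\in\partial h_t(x)$;*

(c) *for every $\varepsilon>0$, one has $\sup_{t\in T}h_t(y)\ge-\varepsilon\|y-x\|$ for all $y\in\Omega$ near $x$.*

*Then there are $t_1,\dots,t_q\in T$ with $q\le n+1$ and $h_{t_l}(x)=0$, vectors $\xi_l\in\partial h_{t_l}(x)$, and weights $\alpha_l\ge0$ of sum $1$, such that*
$$
-\sum_{l=1}^q\alpha_l\xi_l\in N(\Omega,x).\tag{2.1}
$$
*Moreover, no isolated point of $T$ occurs twice among $t_1,\dots,t_q$.*

*Proof* Assume $x=0$ and fix $\varepsilon\in(0,1)$. Choose $\rho\in(0,\varepsilon)$ so that $C:=\Omega\cap\rho\mathbf B$ is compact, every $h_t$ is $L$-Lipschitz on $2\rho\mathbf B$, and $\sup_th_t>-\varepsilon\rho$ on $C$. The relatively open sets $\{y\in C:h_t(y)>-\varepsilon\rho\}$ cover $C$. Hence some finite nonempty $E\subseteq T$ satisfies
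$$
\max_{t\in E}h_t(y)>-\varepsilon\rho\qquad\text{for all }y\in C.\tag{2.2}
$$
Put $\kappa:=(1+L^2)/(\varepsilon\rho)$ and minimize
$$
\Phi(s,y,z):=s+\frac{2\varepsilon}{\rho}\|y\|^2+\frac\kappa2\sum_{t\in E}\big[h_t(z_t)+\kappa\|z_t-y\|^2-s\big]_+^2
$$
over $s\in\mathbb R$, $y\in C$ and $z=(z_t)_{t\in E}\in(2\rho\mathbf B)^E$. The function $\Phi$ is continuous and tends to $+\infty$ as $|s|\to\infty$, uniformly in the other variables. So a minimizer $(s,y,z)$ exists, and $\Phi(s,y,z)\le\Phi(0,0,0)=0$ by (a). Set
$$
\alpha_t:=\kappa\big[h_t(z_t)+\kappa\|z_t-y\|^2-s\big]_+,\qquad \xi_t:=2\kappa(y-z_t).
$$

*Varying $s$.* The equation $\partial\Phi/\partial s=0$ says that $\sum_{t\in E}\alpha_t=1$. In particular $\alpha_t\le1$, so for every $t\in E$ the Lipschitz property gives
$$
s+\frac1\kappa\ \ge\ h_t(y)-L\|z_t-y\|+\kappa\|z_t-y\|^2\ \ge\ h_t(y)-\frac{L^2}{4\kappa}.
$$
By (2.2) and the choice of $\kappa$, we get $s>-2\varepsilon\rho$. Since $\Phi(s,y,z)\le0$, we have $(2\varepsilon/\rho)\|y\|^2\le-s<2\varepsilon\rho$. Thus $\|y\|<\rho$.

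*Varying $y$.* It follows that $y$ is a local minimizer on $\Omega$ of the differentiable function $\Phi(s,\cdot,z)$. By Lemma 2.1(i),
$$
-\sum_{t\in E}\alpha_t\xi_t\in\widehat N(\Omega,y)+4\varepsilon\mathbf B.\tag{2.3}
$$

*Varying $z_t$.* Let $\alpha_t>0$. Then $z_t$ minimizes $h_t+\kappa\|\cdot-y\|^2$ on $2\rho\mathbf B$, since a smaller value would decrease $\Phi$. Comparison with the point $y$ gives
$$
s<h_t(z_t)+\kappa\|z_t-y\|^2\le h_t(y).
$$
Hence $h_t(0)>s-L\rho$ and $\|z_t-y\|\le L/\kappa\le\rho/2$. In particular $z_t$ is interior to $2\rho\mathbf B$, and Lemma 2.1(ii) applies. We obtain
$$
\xi_t\in\widehat\partial h_t(z_t),\qquad\|\xi_t\|\le2L,\qquad\|z_t\|<2\varepsilon,\qquad h_t(0)>-(2+L)\varepsilon.\tag{2.4}
$$

*Passing to the limit.* By Carathéodory's theorem, the sum in (2.3) is a convex combination of $q\le n+1$ vectors $\xi_t$ whose indices are distinct and satisfy (2.4). Let $\varepsilon\downarrow0$ along a sequence for which $q$ is constant and the $q$ indices, weights and vectors converge, say to $t_l$, $\alpha_l$ and $\xi_l$. Then (2.4) and (a) give $h_{t_l}(0)=0$, condition (b) gives $\xi_l\in\partial h_{t_l}(0)$, and (2.3) gives (2.1). Finally, two sequences converging to the same isolated point eventually coincide, whereas our indices were distinct. □

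We now describe the problem. Let $\Omega\subseteq\mathbb R^n$ be nonempty and locally closed, and put $I:=\{1,\dots,m\}$ and $J:=\{1,\dots,p\}$. Let $\mathcal U_i$, $i\in I$, and $\mathcal V_j$, $j\in J$, be nonempty sequentially compact spaces, for instance compact subsets of Euclidean spaces. Functions $f_i:\mathbb R^n\times\mathcal U_i\to\mathbb R$ and $g_j:\mathbb R^n\times\mathcal V_j\to\mathbb R$ define the *uncertain multiobjective problem*
$$
\min_{y\in\Omega}\{(f_1(y,u_1),\dots,f_m(y,u_m)):\ g_j(y,v_j)\le0,\ j\in J\},\tag{UMP}
$$
in which $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$ are unknown. Its *robust counterpart* is
$$
\min_{y\in K}\ (F_1(y),\dots,F_m(y)),\tag{RMP}
$$
where
$$
F_i(y):=\max_{u\in\mathcal U_i}f_i(y,u),\qquad K:=\{y\in\Omega:\ g_j(y,v)\le0\text{ for all }v\in\mathcal V_j,\ j\in J\}.
$$
As in [11], the maxima defining $F_i$ are understood to exist.

**Definition 2.3** ([11]) Let $x_0\in K$ and $S:=\{y\in K:F_i(y)=F_i(x_0),\ i\in I\}$. We call $x_0$ a *local robust weak sharp efficient solution* of (UMP), with constants $\eta,r>0$, if
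$$
\max_{i\in I}\{F_i(y)-F_i(x_0)\}\ge\eta\,d(y,S)\qquad\text{for all }y\in K\cap B(x_0,r).\tag{2.5}
$$
The value $r=\infty$ is allowed and gives the global notion. If (2.5) holds with $\|y-x_0\|$ in place of $d(y,S)$, we call $x_0$ a *local robust sharp efficient solution*.

## 3 Necessary optimality conditions for robust weak sharp efficient solutions

For $x\in K$, let $\mathcal U_i(x)$ and $\mathcal V_j(x)$ be the sets of maximizers of $f_i(x,\cdot)$ and $g_j(x,\cdot)$. Let $J(x)$ be the set of those $j$ for which $g_j(x,v)=0$ for some $v\in\mathcal V_j$. We use two conditions at $x$.

**(C1)** All the functions $f_i(\cdot,u)$ and $g_j(\cdot,v)$ are Lipschitz, with one constant, on one neighborhood of $x$ in $\mathbb R^n$. The functions $f_i(x,\cdot)$ and $g_j(x,\cdot)$ are upper semicontinuous.

**(C2)** If $\xi_k\in\widehat\partial f_i(\cdot,u_k)(y_k)$ and $(y_k,u_k,\xi_k)\to(x,u,\xi)$ with $u\in\mathcal U_i(x)$, then $\xi\in\partial f_i(\cdot,u)(x)$. The same holds for $g_j$ and $\mathcal V_j(x)$ when $j\in J(x)$.

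**Remark 3.1** (i) For the objectives, these conditions follow from (C1) and (C2) of [11], read as they are used in the proof there: at the point $x$ where the inclusion is asserted, and with the Lipschitz estimate on a full neighborhood.

(ii) For the constraints, [11] assumes only that each $g_j(\cdot,v)$ is locally Lipschitz. This implies our requirements when $\mathcal V_j$ is finite. For infinite $\mathcal V_j$, conditions of our kind are customary [4, 6].

Put
$$
A_i(x):=\operatorname{co}\bigcup_{u\in\mathcal U_i(x)}\partial f_i(\cdot,u)(x),\qquad D_j(x):=\bigcup_{v\in\mathcal V_j(x)}\partial g_j(\cdot,v)(x),
$$
and
$$
\Gamma_j(x):=\begin{cases}D_j(x)&\text{if $\mathcal V_j(x)$ consists of one isolated point of $\mathcal V_j$,}\\ \operatorname{co}D_j(x)&\text{otherwise.}\end{cases}
$$
Under (C1) these sets are nonempty. Indeed, maximizers exist, and Lemma 2.2 with $\Omega=\{x\}$ and the single function $h-h(x)$ shows that $\partial h(x)\ne\emptyset$ for every $h$ that is Lipschitz near $x$.

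**Definition 3.2** The constraint qualification (CQ) holds at $x\in K$ if the relations
$$
0\in\sum_{j\in J(x)}\mu_j\Gamma_j(x)+N(\Omega,x),\qquad\mu_j\ge0,
$$
force all $\mu_j$ to vanish.

**Remark 3.3** The qualification printed in [11] is
$$
0\notin\operatorname{co}\bigcup_{j\in J}D_j(x).\tag{CQ$_0$}
$$
At an interior point of $\Omega$ we have $N(\Omega,x)=\{0\}$, and division by $\sum\mu_j$ shows that (CQ$_0$) implies (CQ). At boundary points this implication can fail.

Here is the corrected form of [11, Theorem 3.4].

**Theorem 3.4** *Let $x_0$ be a local robust weak sharp efficient solution of (UMP) with constants $\eta,r$. At every $x\in S\cap B(x_0,r)$ where (C1), (C2) and (CQ) hold,*
$$
\eta\mathbf B\cap\widehat N(S,x)\subseteq\bigcup_{\lambda,\mu}\Big(\sum_{i\in I}\lambda_iA_i(x)+\sum_{j\in J(x)}\mu_j\Gamma_j(x)\Big)+N(\Omega,x).\tag{3.1}
$$
*The union is over $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and over $\mu_j\ge0$. Each vector on the left has a representation using at most $n+1$ subgradients of the functions $f_i(\cdot,u)$ and $g_j(\cdot,v)$.*

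*Proof* Let $x^*\in\eta\mathbf B\cap\widehat N(S,x)$. Given $y$, let $w$ be a point of the closure of $S$ nearest to $y$. Then $\|w-x\|\le2\|y-x\|$. The estimate defining $\widehat N(S,x)$ extends to the closure by continuity, so
$$
\langle x^*,y-x\rangle=\langle x^*,y-w\rangle+\langle x^*,w-x\rangle\le\eta\,d(y,S)+o(\|y-x\|).\tag{3.2}
$$

Let $T$ be the disjoint union of all the spaces $\mathcal U_i$ and $\mathcal V_j$, and define
$$
h_t(y):=\begin{cases}f_i(y,t)-F_i(x)-\langle x^*,y-x\rangle,&t\in\mathcal U_i,\\ g_j(y,t),&t\in\mathcal V_j.\end{cases}
$$
The Lipschitz hypothesis and conditions (a), (b) of Lemma 2.2 follow from $x\in K$, (C1) and (C2). To check (c), take $y\in\Omega\cap B(x_0,r)$. If $y\notin K$, then some $h_t(y)$ is positive. If $y\in K$, then $F_i(x)=F_i(x_0)$, (2.5) and (3.2) give
$$
\sup_{t\in T}h_t(y)\ge\eta\,d(y,S)-\langle x^*,y-x\rangle\ge-o(\|y-x\|).
$$

So Lemma 2.2 applies. Since $h_{t_l}(x)=0$, each index $t_l$ lies in some $\mathcal U_i(x)$, or in some $\mathcal V_j(x)$ with $j\in J(x)$. If $\mathcal V_j(x)$ is one isolated point, it is used at most once. Let $a_i$ and $b_j$ be the total weights of the indices in $\mathcal U_i$ and in $\mathcal V_j$, and let $a:=\sum_ia_i$. Grouping the terms of (2.1) gives
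$$
a\,x^*\in\sum_{i\in I}a_iA_i(x)+\sum_{j\in J(x)}b_j\Gamma_j(x)+N(\Omega,x),\qquad a+\sum_{j\in J(x)}b_j=1.\tag{3.3}
$$
By (CQ), $a\ne0$. Division by $a$ completes the proof. □

**Remark 3.5** (i) The Fritz John form (3.3) requires no constraint qualification.

(ii) The multipliers $\lambda_i$ must be allowed to depend on $x^*$, and we read [11] in this way. For $f_1(y)=y$ and $f_2(y)=-y$ on $\Omega=\mathbb R$, with $x_0=0$ and no active constraint, the left side of (3.1) is $[-\eta,\eta]$. A fixed $\lambda$ produces only one point on the right.

(iii) The inclusion printed in [11] uses one scenario per constraint, so it has $D_j(x)$ in place of $\Gamma_j(x)$. Theorem 3.4 gives exactly that inclusion whenever, for each active $j$, either $D_j(x)$ is convex or the worst-case scenario is unique and isolated.

(iv) In particular, the printed conclusion holds under the printed hypotheses, read as in (ii) and Remark 3.1, in the following case: $x_0$ is interior to $\Omega$, the sets $\mathcal V_j$ are finite, and each constraint active at $x_0$ has one worst-case scenario there. These properties persist at nearby feasible points by continuity, so Remarks 3.1 and 3.3 apply.

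The next three examples satisfy all the hypotheses of [11, Theorem 3.4] and violate its conclusion. Each shows that one amendment is needed even when the other two are made. In all of them $m=p=1$, $f_1\equiv0$ and $x=x_0=0$. Thus $S=K$, $A_1(0)=\{0\}$, and (2.5) holds for all $\eta,r$.

**Example 3.6** (The qualification must involve $\Omega$.) Let $\Omega=\{y\in\mathbb R^2:y_2\ge y_1^2\}$ and $g_1(y)=y_2$, with no uncertainty. Conditions (C1), (C2) and (CQ$_0$) hold. Since $S=\{0\}$, the left side of (3.1) is the disc $\eta\mathbf B$. The right side is the line
$$
\mathbb R_+(0,1)+\mathbb R_+(0,-1).
$$
The inclusion fails for every $\eta>0$.

**Example 3.7** (The constraints must satisfy (C2).) Let $\Omega=[-1,1]$, $\mathcal V_1=[0,1]$ and
$$
g_1(y,v)=y+3\min\{v,|y|\}-v.
$$
This function is jointly Lipschitz. We have $g_1(0,v)=-v$, and $g_1(y,|y|)=y+2|y|>0$ for $0<|y|\le1$. Hence $S=\{0\}$, $\mathcal V_1(0)=\{0\}$ and $D_1(0)=\Gamma_1(0)=\{1\}$. Conditions (C1), (CQ$_0$) and (CQ) hold, but (3.1) would say that $[-\eta,\eta]\subseteq[0,\infty)$. Condition (C2) fails because $g_1(\cdot,v)$ has slope $-2$ on $(-v,0)$.

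**Example 3.8** (One scenario per constraint is not enough; compare [3].) Let $\Omega=\mathbb R^2$, $\mathcal V_1=\{1,2\}$ and $g_1(y,v)=y_v$. Conditions (C1), (C2), (CQ$_0$) and (CQ) hold throughout $S=-\mathbb R^2_+$. The left side of (3.1) is the quarter disc $\eta\mathbf B\cap\mathbb R_+^2$. With $D_1(0)$ in place of $\Gamma_1(0)$, the right side is only the union of two half-axes.

We also obtain the corrected form of [11, Corollary 3.8].

**Corollary 3.9** *Let $x_0$ be a local robust sharp efficient solution of (UMP) with constants $\eta,r$, and let (C1), (C2) and (CQ) hold at $x_0$. Then the right side of (3.1) at $x=x_0$ contains $\eta\mathbf B$.*

*Proof* Since $d(y,S)\le\|y-x_0\|$, inequality (2.5) holds. Sharpness also gives $S\cap B(x_0,r)=\{x_0\}$, so $\widehat N(S,x_0)=\mathbb R^n$. Apply Theorem 3.4. □

## 4 Sufficient optimality conditions for robust weak sharp efficient solutions

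For convex data, the corrected inclusion still implies weak sharpness with the same $\eta$. The argument is that of [11, Theorem 4.5], with an exact projection in place of an approximate one.

**Theorem 4.1** *Let $\Omega$ be closed and convex, let all $f_i(\cdot,u)$ and $g_j(\cdot,v)$ be convex, and let $x_0\in K$ and $\eta,r>0$. If (3.1) holds at every $x\in S\cap B(x_0,r)$, then $x_0$ is a local robust weak sharp efficient solution of (UMP) with constants $\eta,r/2$.*

*Proof* Finite convex functions are continuous, so $S$ is closed. Let $y\in K\cap B(x_0,r/2)$. If $y\in S$, both sides of (2.5) vanish. Otherwise let $x$ be a point of $S$ nearest to $y$. Then $\|x-x_0\|\le2\|y-x_0\|<r$. Lemma 2.1(i), applied to $\|\cdot-y\|^2$, gives
$$
x^*:=\eta\,\frac{y-x}{\|y-x\|}\in\eta\mathbf B\cap\widehat N(S,x).
$$
By convexity, $\langle\xi,y-x\rangle\le F_i(y)-F_i(x)$ for $\xi\in A_i(x)$. Likewise $\langle\xi,y-x\rangle\le0$ for $\xi\in N(\Omega,x)$ and for $\xi\in\Gamma_j(x)$ with $j\in J(x)$. Representing $x^*$ by (3.1), we get
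$$
\eta\,d(y,S)=\langle x^*,y-x\rangle\le\sum_{i\in I}\lambda_i\big(F_i(y)-F_i(x)\big)\le\max_{i\in I}\{F_i(y)-F_i(x_0)\}.\qquad\square
$$

## 5 Concluding remarks

(1) Under (C1), (C2) and (CQ), the necessary condition follows from one minimization. Varying $s$ normalizes the multipliers, varying $y$ produces the normal to $\Omega$, and varying $z_t$ produces the subgradients.

(2) The proof never computes the normal cone of the robust feasible set or the subdifferential of a sum or a maximum. This is why no calculus rule is needed.

(3) Examples 3.6–3.8 refute the printed form of [11, Theorem 3.4] and show that none of the three amendments can be dropped.
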